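# Exact Convergence Rates of Sequential Subspace Search for Functional Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential subspace search maximises a functional drawn from a Gaussian process by solving a sequence of $d$-dimensional problems, each on a random subspace through the best solution so far. For effective dimension $d_e>d$, Shilton, Gupta, Rana and Venkatesh bound the regret after $s$ subspaces by $\mathcal O(s^{-2/(d_e-d)})$ plus the inner-loop error. We find the true rates of the same algorithm for smooth, non-degenerate priors. For $d_e\ge3$ the expected regret is of order $s^{-4/(d_e-d)}$, so the exponent doubles. At confidence $1-\delta$, the slow phase ends after order $\delta^{-(d_e-d)/2}$ subspaces. The regret then falls geometrically if $d\ge2$, and at least as fast as $s^{-2}$ if $d=1$, down to twice the inner-loop error. We assume no concavity and allow the optimum to lie on the boundary. Lower bounds show that the expected rate, the length of the slow phase and both final rates are sharp.

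## 1 Introduction

In functional optimisation the unknown is a curve, such as a heating schedule, and each trial of a curve is a costly experiment. The $S^3$-BFO algorithm of Shilton et al. [13] draws $d$ functions from a Gaussian process, runs Bayesian optimisation on their span translated to the current best solution, and repeats. It combines the random embeddings of REMBO [15] with the moving origin of LineBO [8]. For a smooth objective of effective dimension $d_e>d$, Theorem 1 of [13] states that with probability $1-\delta$ the regret after $s$ subspaces is

$$\mathcal O\Big(\big(\tfrac1s\log\tfrac1\delta\big)^{2/(d_e-d)}+\epsilon_{d,\delta}\Big),\tag{1}$$

where $\epsilon_{d,\delta}$ is the inner-loop error.

Two lines of work bear on this bound. The first is global. The case $d=1$ of (1) is Proposition 1 of Kirschner et al. [8]. Cartis, Massart and Otemissov [2] use conic integral geometry to estimate the chance that a random subspace meets a small ball around the optimum. These arguments take no advantage of the origin approaching the optimum, and their rates deteriorate with the dimension.

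The second line obtains geometric rates from extra structure. This may be strong convexity, either everywhere [14] or on a region assumed to contain all iterates [8, Proposition 2]. Gupta et al. [6] prove geometric convergence of a related subspace walk when a certain gap parameter is positive, but do not establish its positivity. To our knowledge, no global exponent better than that in (1) was known for this algorithm under a Gaussian process prior.

In this paper we determine the rates. With $m=d_e-d$, $d_e\ge3$, an exact inner loop and a small fixed $\delta$, they are as follows.

| Regret | From (1) | This paper |
|---|---|---|
| In expectation | $\mathcal O(s^{-2/m})$ | $\Theta(s^{-4/m})$ |
| At confidence $1-\delta$, $d\ge2$ | $\mathcal O(s^{-2/m})$ | $e^{-\Theta(s)}$ |
| At confidence $1-\delta$, $d=1$ | $\mathcal O(s^{-2/m})$ | $\Theta(s^{-2})$ |

Our approach is to count the subspaces needed to halve the regret. This count is large when some point far from the optimum is almost as good as the optimum. We show that the prior makes such near-ties unlikely at all scales at once. A separate geometric argument treats boundary optima, where planes outperform lines.

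### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B(z,a)$ for a closed ball, $\mathbb X=B(0,1)\subset\mathbb R^{d_e}$, and $\partial\mathbb X$ for the unit sphere. The Iverson bracket is $[\![\cdot]\!]$, and $\mathcal O^*$ hides logarithmic factors. For $1<\alpha\le2$,

$$\|F\|_{(\alpha)}=\sup_{\mathbb X}|F|+\sup_{\mathbb X}|\nabla F|+\sup_{x\ne y}\frac{|\nabla F(x)-\nabla F(y)|}{|x-y|^{\alpha-1}} .$$

Positive constants $c,C$ may change from line to line. They depend on the two priors, the feasible set, $d$ and $\alpha$. They do not depend on $s$, $\delta$, the inner loop or the realised objective.

## 2 Problem Statement

Let $f\sim\mathcal{GP}(0,K)$ be a functional on $L_2(\mathbb A)$ of effective dimension $d_e$. That is, $f(\mathfrak g)$ depends only on the orthogonal projection of $\mathfrak g$ onto a fixed $d_e$-dimensional subspace $\mathbb T$. Let $P\mathfrak g\in\mathbb R^{d_e}$ be the coordinates of that projection, divided by a radius $L_{\max}$, and write $f(\mathfrak g)=F(P\mathfrak g)$. We call $\mathfrak g$ *feasible* if $P\mathfrak g\in\mathbb X$, and seek

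$$\mathfrak g^*\in\operatorname*{argmax}_{\mathfrak g\ \text{feasible}}f(\mathfrak g).$$

Put $x^*=P\mathfrak g^*$ and $R(x)=F(x^*)-F(x)$.

Some constraint is needed, since paths of the usual stationary processes have no maximum on $\mathbb R^{d_e}$. We use a ball in the effective subspace, as the proof of (1) in [13] does. A bound on the full $L_2$ norm gives a different problem, for which the theorem of [13] fails. For example, when $d=d_e=1$ that theorem says one exact line search suffices, yet a random line generally misses the maximiser of a linear functional on the $L_2$ ball.

## 3 Background

### 3.1 Gaussian Processes

We use two standard facts [9, Chapter 3].

1. A centred Gaussian element $F$ of a separable Banach space has an expansion $F=\sum_j\xi_j\phi_j$, converging almost surely and in mean square. The $\xi_j$ are independent standard normals and $\phi_j=\mathrm E[\xi_jF]$.
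2. An almost surely finite supremum of the absolute values of countably many jointly Gaussian centred variables has moments of all orders (Fernique's theorem).

### 3.2 Near-Maximisers

Quadratic decay of a sample path around its maximiser has been exploited in Bayesian optimisation by de Freitas, Smola and Zoghi [4], Scarlett [12] and Iwazaki [7]. There the decay constant depends on the confidence level in an unspecified way. We need its tail.

For a single tolerance, the radius of the set of near-maximisers obeys a tail bound of Block et al. [1] and sharp moment bounds of Ota [10]. Ota also finds the limiting shape of this set, using the convexity of the maximum in finitely many Gaussian coordinates. Our Lemma 3 uses the same convexity to obtain a tail bound that is uniform over all tolerances.

The additional tool is the classical Hardy–Littlewood inequality. For a finite measure $\mu$ on $\mathbb R$, let $\mathcal M\mu(z)=\sup_{\eta>0}\mu((z-\eta,z+\eta))/(2\eta)$. Then $\{\mathcal M\mu>u\}$ has Lebesgue measure at most $3\mu(\mathbb R)/u$.

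## 4 Method

### 4.1 Modelling the Objective

Let $\kappa$ be the covariance from which basis functions are drawn. We assume:

- **(A1)** $\|F\|_{(\alpha)}<\infty$ almost surely, with $\alpha=2$ unless stated otherwise.
- **(A2)** $\operatorname{Var}(F(x)-F(y))\ge c_0|x-y|^2$ on $\mathbb X$ for some $c_0>0$.
- **(A3)** For $\mathfrak h\sim\mathcal{GP}(0,\kappa)$, the vector $P\mathfrak h$ has non-singular covariance.

The proof in [13] uses twice differentiable paths, which corresponds to (A1), and it needs (A3) for the subspaces to reach all of $\mathbb T$. Assumption (A2) is additional. It prevents the prior from tying together the values at distinct points. For the lower bounds only, we also assume:

- **(A4)** $F$ has paths in $C^2(\mathbb X)$, and every non-empty open subset of $C^2(\mathbb X)$ has positive probability.

The squared exponential kernel and the Matérn kernels with $\nu>2$ satisfy (A1), (A2) and (A4). Matérn kernels with $1<\nu\le2$ satisfy (A2), and (A1) for every $\alpha\in(1,\nu)$. For path regularity see [3].

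To check (A2) and (A4), note that these kernels have a positive spectral density $\hat k$. A continuous linear functional $\ell$ of the path has variance $\int|\ell(e^{i\langle\omega,\cdot\rangle})|^2\hat k(\omega)\,d\omega$. Restricting to $|\omega|\le1$ gives (A2). Trigonometric polynomials are dense in $C^2(\mathbb X)$, so no non-zero $\ell$ has variance zero. The support of a centred Gaussian measure is a closed subspace, so (A4) follows from the Hahn–Banach theorem.

### 4.2 The Algorithm

> **$S^3$-BFO [13].** Set $\mathfrak b_0=0$. For $s=0,1,\ldots$ (outer loop):
> 1. Draw $\mathfrak h_s^0,\ldots,\mathfrak h_s^{d-1}\sim\mathcal{GP}(0,\kappa)$, independently of each other, of $f$ and of the past.
> 2. Search the feasible part of $\mathbb U_s=\mathfrak b_s+\operatorname{span}(\mathfrak h_s^0,\ldots,\mathfrak h_s^{d-1})$ (inner loop).
> 3. Let $\mathfrak b_{s+1}$ be the best solution found so far.

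The regret after $s$ subspaces is $r_s=f(\mathfrak g^*)-f(\mathfrak b_s)$.

## 5 Convergence Analysis

If $d\ge d_e$, the first subspace almost surely contains an optimum. We therefore assume $m=d_e-d\ge1$.

### 5.1 Inner-Loop Convergence

Let $M_i$ be the maximum of $f$ over the feasible points of $\{0\}\cup\mathbb U_0\cup\dots\cup\mathbb U_{i-1}$. Define the inner-loop error and the excess regret by

$$\epsilon_s=\max_{0\le i\le s}\big(M_i-f(\mathfrak b_i)\big),\qquad Z_s=\max(r_s-2\epsilon_s,\,0).$$

Thus $r_s\le2\epsilon_s+Z_s$. If each subspace is solved to accuracy $\epsilon$ and the best solution is kept, as in the analyses of [8, 13], then $\epsilon_s\le\epsilon$. Mistakes in selecting that solution from noisy data are also counted in $\epsilon_s$.

Our bounds on $Z_s$ hold for any inner loop. We call the inner loop *exact* if $\mathfrak b_{s+1}$ maximises $f$ over the feasible part of $\mathbb U_s$. In that case $Z_s=r_s$.

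### 5.2 Outer-Loop and Overall Convergence

Let $\iota=[\![\,d=1\text{ and }x^*\in\partial\mathbb X\,]\!]$. In particular $\iota=0$ whenever $d\ge2$.

**Theorem 1.** *Assume (A1)–(A3), $d_e\ge3$ and $1\le d<d_e$. There is a constant $C$ such that the following hold for all $s\ge1$ and $\delta\in(0,1)$.*

*(a) $\mathrm EZ_s\le Cs^{-4/m}$. Hence $\mathrm Er_s\le Cs^{-4/(d_e-d)}+2\,\mathrm E\epsilon_s$.*

*(b) Let $s_\delta=C\delta^{-m/2}$. If $s\ge s_\delta$, then with probability at least $1-\delta$ over $f$ and the algorithm,*

$$Z_s\le\begin{cases}\delta\,e^{-s/s_\delta}&\text{if }\iota=0,\\ \delta\,(s_\delta/s)^2&\text{if }\iota=1.\end{cases}$$

*(c) For almost every $f$ there is $C_f<\infty$, independent of $s$ and $\delta$, such that with probability at least $1-\delta$ given $f$,*

$$Z_s\le\begin{cases}C_f\exp\big(-s/(C_f\log\frac4\delta)\big)&\text{if }\iota=0,\\ C_f\big(\frac1s\log\frac4\delta\big)^2&\text{if }\iota=1.\end{cases}$$

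*(d) If $d\ge2$ and (A1) holds only for some $\alpha\in(1,2)$, then $\mathrm EZ_s\le Cs^{-2\alpha/m}$.*

**Theorem 2.** *Assume (A2)–(A4), $1\le d<d_e$ and an exact inner loop. There are constants $c,C$ such that for all $s\ge1$:*

*(a) $\Pr(r_s\ge cs^{-2/m})\ge cs^{-2/m}$. Hence $\mathrm Er_s\ge c^2s^{-4/m}$.*

*(b) $\Pr(r_s\ge e^{-Cs})\ge c$.*

*(c) If $d=1$, then $\Pr(r_s\ge cs^{-2})\ge c$.*

**Proof.** Both theorems are proved in the supplementary sections. ∎

Theorem 1(c) compares most directly with (1), since there too the constant depends on the draw. Parts (a) and (b) have deterministic constants. Part (d) improves the exponent $2/m$ even for priors such as Matérn-$3/2$, whose paths are not twice differentiable.

By Theorem 2(a), the regret exceeds $\delta$ with probability greater than $\delta$ as long as $s<(c/\delta)^{m/2}$. The order of $s_\delta$ therefore cannot be reduced.

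The only pair omitted from Theorem 1 is $(d_e,d)=(2,1)$. For this pair, Theorem 2(c) shows that the rate $s^{-2}$ in (1) is already sharp.

The gain carries over to function evaluations. Suppose $T$ evaluations per subspace give $\epsilon_s=\mathcal O^*(T^{-1/2})$, the inner-loop rate used in [13] for the squared exponential kernel. At fixed confidence, (1) reaches regret $\tau$ with $\mathcal O^*(\tau^{-2-m/2})$ evaluations. Theorem 1(b) gives $\mathcal O^*(\tau^{-2})$ for $d\ge2$ and $\mathcal O^*(\tau^{-5/2})$ for $d=1$.

## 6 Conclusion

We have determined how fast sequential subspace search converges for smooth, non-degenerate Gaussian process objectives. The rate $s^{-2/m}$ is attained on draws with two nearly tied peaks. These draws are rare, which is why the expected regret has twice the exponent. Other draws are solved geometrically fast, except that line searches can slow to $s^{-2}$ at a boundary optimum.

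Our constants may grow quickly with $d_e$, and our lower bounds concern this algorithm only. We do not claim that the dependence on $\delta$ beyond time $s_\delta$ is optimal, or that Theorem 1(d) is sharp.

## References

1. A. Block, M. Bun, R. Desai, A. Shetty and Z. S. Wu. Oracle-efficient differentially private learning with public data. NeurIPS, 2024.
2. C. Cartis, E. Massart and A. Otemissov. Global optimization using random embeddings. arXiv:2107.12102, 2021.
3. N. Da Costa, M. Pförtner, L. Da Costa and P. Hennig. Sample path regularity of Gaussian processes from the covariance kernel. Preprint, 2023.
4. N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. ICML, 2012.
5. D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song and Q. Zhang. Gradientless descent: high-dimensional zeroth-order optimization. ICLR, 2020.
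6. K. Gupta, S. D. Miller, P. Ravikumar and R. Venkatesan. Stochastic global optimization of continuous functions via random walks on Grassmannians. arXiv:2605.14151, 2026.
7. S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393, 2025.
8. J. Kirschner, M. Mutný, N. Hiller, R. Ischebeck and A. Krause. Adaptive and safe Bayesian optimization in high dimensions via one-dimensional subspaces. ICML, 2019.
9. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
10. H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.
11. P.-L. Poirion, S. Pokutta and A. Takeda. Random-subspace Frank–Wolfe over strongly convex sets. arXiv:2605.24819, 2026.
12. J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.
13. A. Shilton, S. Gupta, S. Rana and S. Venkatesh. Sequential subspace search for functional Bayesian optimization incorporating experimenter intuition. arXiv:2009.03543, 2020.
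14. S. U. Stich, C. L. Müller and B. Gärtner. Optimization of convex functions with random pursuit. *SIAM J. Optim.* 23, 2013.
15. Z. Wang, F. Hutter, M. Zoghi, D. Matheson and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *J. Artif. Intell. Res.* 55, 2016.

## Supplementary: Convergence Analysis – Proof of Theorem 1

Put $x_s=P\mathfrak b_s$. Then $P\mathbb U_s=x_s+U_s$, where $U_s$ is the span of $d$ independent copies of $P\mathfrak h$ and is independent of $F$ and the past. Let $U$ have the law of $U_s$. Set

$$\beta=1+2\|F\|_{(\alpha)}.$$

Then $R\le\beta$, and $\beta$ has moments of all orders by Fernique's theorem.

We need three lemmas. Part (i) of the first is a coarse form of the estimates in [2, 8, 13]. Part (ii) treats the boundary. Random sections through a boundary point of a ball are also analysed, for linear objectives, in [11].

**Lemma 1.** *Let $x,z\in\mathbb X$, $\rho=|x-z|$, $a>0$ and $\zeta=(a/(a+\rho))^m$.*

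*(i) The set $x+U$ meets $B(z,a)$ with probability at most $C\zeta$. If $a\le1$, it meets $B(z,a)\cap\mathbb X$ with probability at least $c\zeta$.*

*(ii) If $a\le1$ and $z\in\partial\mathbb X$, it meets $B(z,a)\cap\partial\mathbb X$ with probability at least $c\zeta\,(a+\rho)^{[\![d=1]\!]}$.*

**Proof.** By (A3), $U$ is the image of a uniformly distributed subspace under a fixed invertible matrix. This matrix acts as a diffeomorphism of the compact Grassmannian. The density of $U$ relative to the uniform law is therefore bounded above and away from zero, and we may assume that $U$ is uniform.

For a unit vector $v$, the variable $\operatorname{dist}(v,U)^2$ then has the $\mathrm{Beta}(m/2,d/2)$ law. Hence

$$c\theta^m\le\Pr(\operatorname{dist}(v,U)\le\theta)\le C\theta^m\qquad(0<\theta\le1).\tag{2}$$

Part (i) follows, since $B(z,a)\cap\mathbb X$ contains $B((1-a/2)z,\,a/2)$.

For (ii), first let $d=1$. By the solid angle formula, a uniformly directed ray from $x$ leaves $\mathbb X$ at $y\in\partial\mathbb X\setminus\{x\}$ with surface density equal to a dimensional constant times

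$$\frac{2\langle y-x,y\rangle}{|y-x|^{d_e}}=\frac{|y-x|^2+1-|x|^2}{|y-x|^{d_e}}.\tag{3}$$

On the cap $B(z,a)\cap\partial\mathbb X$ this is at least $(a+\rho)^{1-m}$. The cap has area at least $ca^m$, which proves the claim.

Now let $d\ge2$. Put $\gamma=(2d_e)^{-1/2}$, $t=\gamma a/2$ and $a'=\gamma t/2$. Choose a unit vector $v$ with $z-x=\rho v$, and let

$$\mathcal E=\{\operatorname{dist}(v,U)\le a'/(a+\rho)\}.$$

By (2), $\Pr(\mathcal E)\ge c\zeta$. On $\mathcal E$ there is a point $p\in x+U$ with $|p-z|\le a'$.

Let $\Pi$ be the orthogonal projector onto $U$. The matrix $\mathrm E[\Pi\mid\mathcal E]$ has trace $d$ and commutes with every orthogonal map fixing $v$. It therefore has an eigenvalue $\lambda\in[1/2,1]$ on $v$, and the eigenvalue $(d-\lambda)/(d_e-1)\ge1/d_e$ on $v^\perp$. Thus $\mathrm E[|\Pi z|^2\mid\mathcal E]\ge2\gamma^2$. Since $|\Pi z|\le1$, we get $\Pr(|\Pi z|\ge\gamma\mid\mathcal E)\ge\gamma^2$.

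When both events occur, $U$ contains a unit vector $\omega$ with $\langle\omega,z\rangle\ge\gamma$. Then $|z+t\omega|\ge1+\gamma t$. As $t\le\gamma$, we also have $|z-t\omega|\le\sqrt{1-\gamma t}\le1-a'$. Consequently

$$|p-t\omega|\le1\le|p+t\omega|.$$

The segment joining these two points lies in $x+U$. It meets $\partial\mathbb X$ within distance $t+a'\le a$ of $z$. ∎

The next lemma applies Lemma 1 at every scale, in the spirit of scale-by-scale analyses of random search such as [5]. For $k,n\ge1$ define

$$t_k=2^{-k},\qquad a_k=t_k^{1/\alpha},\qquad \rho_k=\max\{|x-x^*|:x\in\mathbb X,\ R(x)\le4\beta t_k\},$$

$$w_k=a_k^{-m}(a_k+\rho_k)^{m-\iota}\ge1,\qquad W_n=w_1+\dots+w_n.$$

**Lemma 2.** *For all $n,s\ge1$, $\ \Pr(Z_s>\beta t_n\mid F)\le4\exp(-cs/W_n)$.*

**Proof.** Condition on $F$. If $x^*$ is interior, then $\nabla F(x^*)=0$, so $R\le\beta t_k$ on $B(x^*,a_k)\cap\mathbb X$.

If $x^*\in\partial\mathbb X$, then $\nabla F(x^*)=\lambda x^*$ with $\lambda\ge0$. For $y\in\partial\mathbb X$ this gives $\langle\nabla F(x^*),x^*-y\rangle=\lambda|y-x^*|^2/2$. By Taylor's formula, $R\le\beta t_k$ on $B(x^*,a_k)\cap\partial\mathbb X$.

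In either case Lemma 1 yields the following. Whenever $R(x)\le4\beta t_k$, the set $x+U$ contains a feasible point with $R\le\beta t_k$ with probability at least $p_k=c_1/w_k$, for a constant $c_1\in(0,1]$.

Let $e_i=F(x^*)-M_i$. This sequence is non-increasing and $e_0\le\beta$. Call iteration $i$ a *$k$-trial* if

$$e_i>\beta t_k\quad\text{and}\quad R(x_i)\le4\beta t_k.$$

This is decided before $U_i$ is drawn. Each $k$-trial gives $e_{i+1}\le\beta t_k$ with conditional probability at least $p_k$, and no further $k$-trial can then occur. The number $N_k$ of $k$-trials thus satisfies $\Pr(N_k>j)\le(1-p_k)^j$ for integers $j\ge0$.

It follows that $\Pr(p_kN_k>u)\le e^{1-u}$, and so $\mathrm Ee^{p_kN_k/2}\le2\sqrt e<4$. Jensen's inequality with weights $w_k/W_n$ gives

$$\mathrm E\exp\Big(\frac{c_1}{2W_n}\sum_{k\le n}N_k\Big)\le4.$$

Suppose $Z_s>\beta t_n$. Then $e_s\ge r_s-\epsilon_s>\epsilon_s+\beta t_n$. For each $i<s$ we therefore have $e_i\in(\beta t_k,2\beta t_k]$ for some $1\le k\le n$, and

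$$R(x_i)\le e_i+\epsilon_s\le2e_i\le4\beta t_k.$$

So iteration $i$ is a $k$-trial, and $\sum_{k\le n}N_k\ge s$. Markov's inequality completes the proof. ∎

To control $\rho_k$, define

$$\chi=\sup_{x\ne x^*}\frac{\beta|x-x^*|^2}{R(x)},\qquad\Psi(\eta)=\max_{x\in\mathbb X}\big(\eta|x-x^*|-R(x)\big).$$

Some feasible point is at distance at least $1$ from $x^*$, so $\chi\ge1$.

**Lemma 3.** *The maximiser $x^*$ is almost surely unique. For all $p\ge0$ and $u,\eta>0$,*

$$\mathrm E\big[\beta^p[\![\chi>u]\!]\big]\le C_p/u,\qquad \mathrm E\Psi(\eta\beta)\le C\eta^2.$$

**Proof.** Expand $F=\sum_j\xi_j\phi_j$ in $C^1(\mathbb X)$. Choose $J$ so that the remainder after $J$ terms has mean square $C^1$ norm at most $c_0/2$. By (A2), $\sum_{j\le J}(\phi_j(x)-\phi_j(y))^2\ge c_0|x-y|^2/2$. With $A=\sqrt{2J/c_0}$, this gives

$$|x-y|\le A\max_{j\le J}|\phi_j(x)-\phi_j(y)|.\tag{4}$$

Fix $j\le J$ and write $F=G_j+\xi_j\phi_j$, with $G_j$ independent of $\xi_j$. Put

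$$V_j(z)=\max_{\mathbb X}(G_j+z\phi_j),\qquad D_j(z,\eta)=V_j(z+\eta)+V_j(z-\eta)-2V_j(z).$$

For any maximiser $x^*$, any $x\in\mathbb X$ and either choice of sign,

$$V_j(\xi_j\pm\eta)\ge F(x)\pm\eta\phi_j(x),\qquad V_j(\xi_j\mp\eta)\ge F(x^*)\mp\eta\phi_j(x^*).$$

Adding these gives $D_j(\xi_j,\eta)\ge\eta|\phi_j(x)-\phi_j(x^*)|-R(x)$. By (4),

$$\Psi(\eta)\le\max_{j\le J}D_j(\xi_j,A\eta).\tag{5}$$

The function $V_j$ is convex and $\sup|\phi_j|$-Lipschitz. Its distributional second derivative is therefore a measure $\mu$ of mass at most $2\sup|\phi_j|$, and

$$D_j(z,\eta)=\int\max(\eta-|y-z|,0)\,\mu(dy)\le2\eta^2\mathcal M\mu(z).$$

Fubini's theorem and the Hardy–Littlewood inequality give, uniformly in $G_j$,

$$\int D_j(z,\eta)\,dz\le C\eta^2,\qquad\int[\![\,\sup_{\eta>0}\eta^{-2}D_j(z,\eta)>u\,]\!]\,dz\le C/u.\tag{6}$$

Since $\phi_j=\mathrm E[\xi_jF]$, the norm $\|\phi_j\|_{(\alpha)}$ is finite. Hence $\|G_j\|_{(\alpha)}$ has all moments, and $\beta\le C(1+\|G_j\|_{(\alpha)})(1+|\xi_j|)$. The product of $(1+|z|)^p$ and the normal density is bounded.

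Let $\Lambda=\sup_{\eta>0}\eta^{-2}\Psi(\eta)$. Integrating first over $\xi_j$, and using (5) and (6), we obtain

$$\mathrm E[\beta^p\Psi(\eta)]\le C_p\eta^2,\qquad\mathrm E\big[\beta^p[\![\Lambda>u]\!]\big]\le C_p/u.$$

Optimising over $\eta$ shows that $\chi=4\beta\Lambda$. Thus $\chi<\infty$ almost surely, which implies uniqueness. Finally, splitting according to $2^l\le\beta<2^{l+1}$ gives

$$\mathrm E\big[\beta^p[\![\chi>u]\!]\big]\le\sum_{l\ge0}2^{-2l}\,\mathrm E\big[\beta^{p+2}[\![\Lambda>2^{-l-3}u]\!]\big]\le C_p/u,$$

$$\mathrm E\Psi(\eta\beta)\le\sum_{l\ge0}2^{-3l}\,\mathrm E[\beta^3\Psi(2^{l+1}\eta)]\le C\eta^2.\qquad∎$$

We can now prove the theorem. By definition, $\rho_k\le2\min(1,\sqrt{\chi t_k})$. When $\alpha=2$ this gives

$$w_k\le C\,2^{k\iota/2}\min(2^k,\chi)^{(m-\iota)/2}.\tag{7}$$

Summing over $k\le n$, and writing $\log_+=\max(\log,0)$,

$$W_n\le\begin{cases}C\chi^{m/2}\big(1+\log_+(2^n/\chi)\big)&\text{if }\iota=0,\\ C\,2^{n/2}\chi^{(m-1)/2}&\text{if }\iota=1.\end{cases}\tag{8}$$

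Since $d_e\ge3$, the case $\iota=1$ forces $m\ge2$.

**Proof of Theorem 1(a) and (d).** Let $q=2\alpha/m\le4$. Let $Q(u)=\max\{t_k:w_k>u\}$, with $\max\emptyset=0$. We first show that

$$\mathrm E[\beta Q(u)]\le Cu^{-q}\qquad(u>0).\tag{9}$$

This is immediate for $u\le2^m$, so assume $u>2^m$. Because $w_k\le3^ma_k^{-m}$, the inequality $w_k>u$ always implies $t_k\le Cu^{-\alpha/m}$.

*On the event $\iota=0$.* Here $w_k=(1+\rho_k/a_k)^m$. So $w_k>u$ implies $\rho_k>a_ku^{1/m}/2$, and hence $\chi>u^{2/m}t_k^{2/\alpha-1}/16$. By Lemma 3 and $\alpha>1$, this event contributes at most

$$\sum_{k:\ t_k\le Cu^{-\alpha/m}}Cu^{-2/m}\,t_k^{2-2/\alpha}\le Cu^{-2\alpha/m}.$$

The event $\iota=1$ arises only in part (a), where $\alpha=2$.

*On the event $\iota=1$, with $m\ge3$.* By (7), $w_k>u$ also implies $t_k\le Cu^{-2}\chi^{m-1}$. Thus $Q(u)\le Cu^{-2}\min(\chi,u^{2/m})^{m-1}$. By Lemma 3, the contribution is at most

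$$Cu^{-2}\int_0^{u^{2/m}}v^{m-3}\,dv\le Cu^{-4/m}.$$

*On the event $\iota=1$, with $m=2$.* Here $w_k=t_k^{-1/2}+\rho_k/t_k$. If $w_k>u$, then $t_k<4u^{-2}$ or $\rho_k>ut_k/2$. In the second case, the point attaining $\rho_k$ shows that $\Psi(10\beta/u)\ge5\beta t_k-4\beta t_k=\beta t_k$. Therefore

$$\beta Q(u)\le4\beta u^{-2}+\Psi(10\beta/u),$$

and Lemma 3 bounds the contribution by $Cu^{-2}$. This proves (9).

Next put $u_j=(1-2^{-1/8})2^{-j/8}u$, so that $\sum_{j\ge0}u_j=u$. If $W_n>u$, then $w_{n-j}>u_j$ for some $0\le j<n$, and so $t_n\le2^{-j}Q(u_j)$. A sum of distinct $t_n$ is at most twice its largest term. Hence, by (9),

$$\mathrm E\Big[\beta\sum_nt_n[\![W_n>u]\!]\Big]\le2\sum_{j\ge0}2^{-j}\,\mathrm E[\beta Q(u_j)]\le Cu^{-q}\sum_{j\ge0}2^{-j+qj/8}\le Cu^{-q}.$$

Since $Z_s\le\beta$, we have $Z_s\le2\beta\sum_{n\ge1}t_n[\![Z_s>\beta t_n]\!]$. Also

$$e^{-cs/W_n}=\int_0^\infty e^{-v}[\![W_n>cs/v]\!]\,dv.$$

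Lemma 2 now gives $\mathrm EZ_s\le C\int_0^\infty e^{-v}(cs/v)^{-q}\,dv\le Cs^{-q}$. ∎

**Proof of Theorem 1(b).** Let $s_\delta=C_1\delta^{-m/2}$, with $C_1$ to be chosen, and let $\ell=s/s_\delta\ge1$. Put $\tau=\delta e^{-\ell}$ if $\iota=0$, and $\tau=\delta\ell^{-2}$ if $\iota=1$. Let $n$ be the least integer with $\beta t_n\le\tau$. Then $n$ is determined by $F$, $n\ge1$ and $2^n\le2\beta/\tau$.

Set $Y=\delta\chi$. Substituting in (8) gives

$$W_n\le C\beta\ell\delta^{-m/2}\times\begin{cases}Y^{m/2}\big(1+\log_+(1/Y)\big)&\text{if }\iota=0,\\ Y^{(m-1)/2}&\text{if }\iota=1.\end{cases}$$

By Lemma 3, $\mathrm E[\beta^p[\![Y>v]\!]]\le C_p\delta/v$. We can therefore fix a constant $v_0$ with $\Pr(Y>v_0)\le\delta/2$.

On $\{Y\le v_0\}$, both cases give $W_n\le C\beta Y^{1/4}s/C_1$. Lemma 2 and the inequality $e^{-z}\le Cz^{-8}$ then yield

$$\Pr(Z_s>\tau)\le\frac\delta2+\frac C{C_1^8}\,\mathrm E\big[\beta^8Y^2[\![Y\le v_0]\!]\big]\le\frac\delta2+\frac C{C_1^8}\int_0^{v_0}2v\,\frac{C_8\delta}v\,dv.$$

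This is at most $\delta$ when the constant $C_1$ is large enough. ∎

**Proof of Theorem 1(c).** Set $W_0=0$ and take $c$ from Lemma 2. Let $n\ge0$ be the largest integer with $W_n\le cs/\log(4/\delta)$. Given $F$, we have $Z_s\le\beta2^{-n}$ with probability at least $1-\delta$.

Moreover $W_{n+1}>cs/\log(4/\delta)$. By (8), $W_{n+1}$ is at most $C(n+1)\chi^{m/2}$ if $\iota=0$, and at most $C2^{n/2}\chi^{(m-1)/2}$ if $\iota=1$. Since $\chi<\infty$ almost surely, solving for $n$ proves the claim. ∎

## Supplementary: Lower Bounds – Proof of Theorem 2

With an exact inner loop, $F(x_i)$ is non-decreasing in $i$. Write $\|\cdot\|=\|\cdot\|_{(2)}$ and $z=(1/2,0,\ldots,0)$.

**Proof of Theorem 2(a).** Let $B_0=B(0,1/8)$ and $B_1=B(z,1/8)$. Fix $F_0\in C^2(\mathbb X)$ that equals $-|x|^2$ on $B_0$, equals $-|x-z|^2$ on $B_1$, and is at most $-1/64$ elsewhere. Define the gap between the two peaks by

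$$\Gamma(F)=\max_{B_1}F-\max_{B_0}F.$$

*Step 1: a small gap traps the algorithm.* Condition on a path with $\|F-F_0\|<\eta\le1/200$ and $\Gamma=\Gamma(F)>0$. On $B_j$, the Hessian of $F$ lies between $-3I$ and $-I$. The maximiser $z_j$ of $F$ on $B_j$ is within $\eta$ of the centre. Hence

$$\tfrac12|x-z_j|^2\le F(z_j)-F(x)\le\tfrac32|x-z_j|^2\qquad(x\in B_j).\tag{10}$$

Outside $B_0\cup B_1$ we have $F<F(0)$, so all iterates lie in $B_0\cup B_1$.

Let $\sigma$ be the first $i$ with $x_i\in B_1$. For $i<\sigma$ put $\Delta_i=F(z_0)-F(x_i)$, and note that $\Delta_0\le2\eta$.

By Lemma 1(i), for $i<\sigma$ the set $x_i+U_i$ meets $B(z_0,|x_i-z_0|/3)\subset B_0$ with conditional probability at least $c$. This is trivial if $x_i=z_0$. By (10), $F(z_0)-F\le\Delta_i/3$ on that ball. Induction gives

$$\mathrm E\big[\Delta_i^{m/2}[\![i<\sigma]\!]\mid F\big]\le(1-c)^i(2\eta)^{m/2}.$$

By (10) again, $\sigma=i+1$ requires $x_i+U_i$ to meet $B\big(z_1,\sqrt{2(\Gamma+\Delta_i)}\big)$. Since $|x_i-z_1|\ge1/4$, Lemma 1(i) bounds the conditional probability of this by $C(\Gamma^{m/2}+\Delta_i^{m/2})$. Summing over $i<s$,

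$$\Pr(\sigma\le s\mid F)\le C_2\big(s\Gamma^{m/2}+\eta^{m/2}\big),\tag{11}$$

where $C_2$ does not depend on $\eta$. Fix $\eta$ so that $C_2\eta^{m/2}\le1/4$. On $\{\sigma>s\}$ we have $r_s\ge\Gamma$.

*Step 2: the probability of a small gap.* Expand $F=\sum_j\xi_j\phi_j$ in $C^2(\mathbb X)$. By (A4), the span of the $\phi_j$ is dense. Some finite combination $\phi=\sum_j\lambda_j\phi_j$ therefore satisfies $\phi\ge1$ on $B_1$ and $\phi\le0$ on $B_0$.

Put $\xi=\sum_j\lambda_j\xi_j/\sum_j\lambda_j^2$. Then $G=F-\xi\phi$ is independent of the non-degenerate normal variable $\xi$. The function $t\mapsto\Gamma(G+t\phi)$ has all its difference quotients in $[1,2\|\phi\|]$.

Let $\eta'=\eta/(1+4\|\phi\|)$. By (A4) there is $A<\infty$ such that, with positive probability, $G$ satisfies $\|G+t_0\phi-F_0\|<\eta'$ for some $|t_0|\le A$. Fix such $G$ and $t_0$, and let $I=[t_0-4\eta',t_0+4\eta']$.

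For $t\in I$ we have $\|G+t\phi-F_0\|<\eta$. Since $|\Gamma(G+t_0\phi)|\le2\eta'$, the values of $\Gamma(G+t\phi)$ on $I$ cover $[0,2\eta']$. For $0<\gamma\le\eta'$, they thus lie in $[\gamma,2\gamma]$ on a subinterval of length at least $\gamma/(2\|\phi\|)$. The density of $\xi$ is bounded below on $[-A-4\eta',A+4\eta']$, so

$$\Pr\big(\|F-F_0\|<\eta,\ \gamma\le\Gamma(F)\le2\gamma\big)\ge c\gamma.\tag{12}$$

Take $\gamma=c_2s^{-2/m}$, with $c_2\le\eta'$ so small that $C_2(2c_2)^{m/2}\le1/4$. Then (11) and (12) give $\Pr(r_s\ge\gamma)\ge c\gamma/2$. ∎

**Proof of Theorem 2(b).** By (A4), with positive probability $F$ is within $1/200$ of $x\mapsto-|x-z|^2$ in the norm $\|\cdot\|$. Condition on such a path. Then $\frac12|x-x^*|^2\le R(x)\le\frac32|x-x^*|^2$ on $\mathbb X$, and $r_0\ge1/10$.

Given $r_i>0$, the event $r_{i+1}\le\theta r_i$ requires $x_i+U_i$ to meet $B(x^*,\sqrt{3\theta}\,|x_i-x^*|)$. By Lemma 1(i), this has conditional probability at most $C\theta^{m/2}$. Hence $r_{i+1}>0$ almost surely, and $\mathrm E[\log(r_i/r_{i+1})\mid F]\le C$.

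These logarithms are non-negative. Markov's inequality gives $r_s\ge r_0e^{-2Cs}$ with conditional probability at least $1/2$. ∎

**Proof of Theorem 2(c).** By (A4), $F$ is strictly convex with positive probability. By Lemma 3 there is $A<\infty$ such that, with positive probability, $F$ is strictly convex and $\chi\le A$. Condition on such a path.

Then $x^*\in\partial\mathbb X$, and $x_{i+1}$ is always an endpoint of the chord $(x_i+U_i)\cap\mathbb X$. So $x_0=0$ and $x_i\in\partial\mathbb X$ for $i\ge1$.

Let $0<a<1$ and $\mathbb K=B(x^*,a)\cap\partial\mathbb X$. By (3) and the density comparison in Lemma 1, the conditional probability that the $i$th chord has an endpoint other than $x_i$ in $\mathbb K$ is at most

$$C\int_{\mathbb K}|y-x_i|^{2-d_e}\,dy\le Ca.$$

For the last inequality, the part of the integral with $|y-x_i|\le a$ is at most $Ca$ in polar coordinates on the sphere. The remaining part is at most $a^{2-d_e}\cdot Ca^{d_e-1}$.

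A union bound gives $\Pr(x_s\in\mathbb K\mid F)\le Csa$, which is at most $1/2$ for $a=c/s$ with $c$ small. If $x_s\notin\mathbb K$, then $r_s\ge\beta a^2/\chi\ge c^2/(As^2)$. ∎
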